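\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fc}{\mathcal{F}^N_{cl}[\mu,K,d]}
\DeclareMathOperator{\dist}{dist}

\title{Noise at the Optimum Determines the Asymptotic Minimax Rate\\ without Smoothness, from One Subgradient per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a $\mu$-strongly convex objective with smooth convex components, the error of Stochastic Gradient Descent (SGD) is governed by $N$, twice the second moment of the stochastic gradient at the optimum. We ask whether $N$ still matters when the components are only convex and $K$-Lipschitz, and each sample yields a single subgradient. We prove that the minimax mean squared error after $t$ samples is $N/(2\mu^2t)+o(1/t)$ in every dimension $d$. Our algorithm does not know $N$. The parameters $K$ and $d$ enter its error only through a term $\tilde O(d^2K^2/(\mu^2t^2))$, and a term of order $dK^2/(\mu^2t^2)$ is unavoidable for $t\ge d$. SGD does not have this guarantee: already for $d=2$ and $N=0$, its worst-case error is of order at least $K^2/(\mu^2t)$, however its step sizes are chosen in $[0,1/\mu]$.
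\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{prob}
\min_{w\in\cS}\ \{F(w)=\E[f(w;\xi)]\},
\end{equation}
where $\cS\subset\R^d$ is a ball and $F$ is $\mu$-strongly convex with minimizer $w_*$. An algorithm submits a point $w$ and receives the value and a subgradient $g(w;\xi)$ of a freshly drawn component. If $w_t$ is its output after $t$ calls, then its expected convergence rate is
$$Y_t=\E[\|w_t-w_*\|^2].$$
The standard method is SGD. With $\Pi$ the projection onto $\cS$, it iterates
\begin{equation}\label{sgd}
w_{k+1}=\Pi\big(w_k-\eta_kg(w_k;\xi_k)\big).
\end{equation}

Nguyen, Nguyen and van Dijk \cite{NNvD} state both upper and lower bounds on $Y_t$ in terms of $N=2\E[\|\nabla f(w_*;\xi)\|^2]$. For smooth convex components they locate the best rate of a step size schedule between about $N/(2\mu^2t)$ and $16N/(\mu^2t)$. They also take the unusual step of attaching $N$ to a class of \emph{nonsmooth} Lipschitz objectives, for which they rewrite the lower bound of \cite{ABRW} as a multiple of $N/(d\mu^2t)$. Comparing the two classes, they conclude that other first order methods gain at most a factor $32\cdot775\cdot d$ over SGD.

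\vspace{2mm}\noindent
{\bf Problem Statement and Contributions:}
That comparison contains no upper bound for the Lipschitz class. Is there one in terms of $N$? This is not obvious. Without smoothness, the subgradients can have variance of order $K^2$ at almost every point even though $N=0$. Moreover, an algorithm that sees each sample once cannot cancel noise by subtracting two subgradients of the same component. We show the following.
\begin{enumerate}
\item The bound exists, with the best possible leading constant. For every $\delta\in(0,1]$, one algorithm achieves
$$Y_t\le(1+\delta)\frac{N}{2\mu^2t}+\tilde O_\delta\Big(\frac{d^2K^2}{\mu^2t^2}\Big)$$
on all problems with convex $K$-Lipschitz components (Theorem \ref{upper}). Here $\tilde O_\delta$ hides a power of $\ln(et)/\delta$. The algorithm learns a metric in which the nonsmooth problem satisfies an expected smoothness inequality.
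\item The second term must depend on the dimension (Theorem \ref{lower}).
\item SGD with step sizes in $[0,1/\mu]$ has no such bound, even if they are chosen with hindsight (Theorem \ref{sgdlow}). The failure is one of uniformity, since on each fixed problem SGD attains the constant $N/(2\mu^2)$ in the limit (Theorem \ref{point}).
\end{enumerate}

\vspace{2mm}\noindent
{\bf Outline:}
Section \ref{sec:back} gives the assumptions and the known bounds. Section \ref{sec:frame} sets up the comparison and draws its consequences. Section \ref{sec:main} describes the algorithm and states the theorems, and Section \ref{sec:concl} lists what remains open. All proofs are in the supplementary material.

\section{Background}\label{sec:back}

Let $\cS$ be the closed Euclidean ball of radius $R$ about the origin. All maps are jointly measurable.

\begin{ass}[$\mu$-strongly convex]\label{a1}
$F$ is $\mu$-strongly convex on $\cS$, and $w_*$ is an interior point of $\cS$.
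\end{ass}
\begin{ass}[convex Lipschitz components]\label{a2}
Every $f(\cdot;\xi)$ is convex on $\cS$, and $g(w;\xi)$ is a subgradient of it at $w$ with $\|g(w;\xi)\|\le K$.
\end{ass}
\begin{ass}[noise at the optimum]\label{a3}
There are subgradients $\zeta(\xi)$ of $f(\cdot;\xi)$ at $w_*$ with $\E\zeta=0$ and $2\E\|\zeta\|^2\le N$.
\end{ass}

For differentiable components, $\zeta=\nabla f(w_*;\xi)$. We write $\Fc$ for the class defined by these assumptions. It is the version of the class $\mathcal F_{lip}$ of \cite{NNvD} in which convexity and the Lipschitz bound hold for each component.

\subsection{Upper Bounds in Terms of the Noise at the Optimum}

Bounds of order $N/(\mu^2t)$ for SGD are known for smooth components \cite{MB,Ng18} and under expected smoothness \cite{Gower}, which reads
\begin{equation}\label{es}
\E\|g(w;\xi)-\zeta(\xi)\|^2\le2L\,(F(w)-F(w_*)).
\end{equation}
The finer finite-sample bounds of \cite{JP} also require smoothness. Stochastic proximal point methods can dispense with it \cite{RSD}, but they use the proximal map of each component.

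For nonsmooth problems, \cite{DR,DDJ} prove asymptotic optimality on a fixed instance. They assume regularity near $w_*$, such as an active manifold and strict complementarity. Under Assumptions \ref{a1}--\ref{a3} alone, the standard guarantee is $Y_t=O(K^2/(\mu^2t))$ \cite{RSS}.

\subsection{Dimension Dependent Bounds for First Order Oracles}

When $d\ge t$, the order $K^2/(\mu^2t)$ cannot be improved even without noise \cite{NY}. In lower dimension, cutting plane methods help. Marsden et al.\ \cite{MOSZ} find an $\epsilon$-optimal point of a convex function with $\tilde O(dR^2\sigma_V^2/\epsilon^2+d)$ calls, and they remove the first factor $d$ for isotropic noise. Their $\sigma_V^2$ bounds the variance at \emph{every} point.

If $N=0$, then every nonzero stochastic subgradient is a valid cut, and the optimal $O(R\sqrt d)$ regret for the cutting plane game \cite{Gupta} applies. Sakaue \cite{Sak} allows invalid cuts, at a price that carries a factor $d^{1/4}$. None of these results gives a dimension independent leading term in $N$.

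\section{Framework for Comparing Algorithms}\label{sec:frame}

Let $\mathcal A_{stoch}$ consist of the randomized algorithms that know $\mu,K,d,R,t$ and make at most $t$ oracle calls in $\cS$, each with an independent sample. As in \cite{NNvD}, they are not told $N$. Let $\mathcal A_{step}$ consist of the iterations (\ref{sgd}) with $w_0=0$ and $\eta_k\in[0,1/\mu]$. These step sizes may depend on anything, including the additional oracle of the extended SGD of \cite{NNvD}. Define
$$\Gamma_t=\inf_{A\in\mathcal A_{stoch}}\ \sup_{F\in\Fc}Y_t(F,A),\qquad
\gamma_t=\sup_{F\in\Fc}\ \inf_{A\in\mathcal A_{step}}Y_t(F,A).$$
The order of quantifiers in $\gamma_t$ is that of \cite{NNvD}, and it makes a lower bound stronger. For general algorithms we need the opposite order, since an algorithm chosen after $F$ could simply output $w_*$.

Take $R=K/(2\mu)$ and $N\le K^2/2$. The theorems of the next section give
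\begin{gather}
\max\Big\{\frac{N}{2\mu^2(1+\sqrt t)^2},\ \frac{\min\{d,t\}K^2}{512\mu^2t^2}\Big\}\le\Gamma_t\le(1+\delta)\frac N{2\mu^2t}+\tilde O_\delta\Big(\frac{d^2K^2}{\mu^2t^2}\Big),\label{chain1}\\
\gamma_t\ge\frac{K^2}{5328\mu^2t}\qquad(d\ge2).\label{chain2}
\end{gather}
We draw three consequences.
\begin{enumerate}
\item In every dimension, $\lim_{t\to\infty}t\,\Gamma_t=N/(2\mu^2)$. The constant that \cite{NNvD} derives as a lower bound for SGD on smooth problems is thus the exact minimax constant on nonsmooth ones.
\item For $d\ge2$ we have $\liminf_t\gamma_t/\Gamma_t\ge K^2/(2664N)$. On the Lipschitz class itself, the possible gain over SGD is therefore not bounded by any function of $d$.
\item Up to logarithms, $d^2K^2/N$ samples suffice for $\Gamma_t$ to be of order $N/(\mu^2t)$. When $N\ll K^2$, order $dK^2/N$ samples are necessary.
\end{enumerate}

\section{Tight Asymptotic Rate for Convex Lipschitz Components}\label{sec:main}

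We describe the algorithm in units where $\mu=K=1$. Write $\sigma^2=N/2$ and $\Delta(w)=F(w)-F(w_*)$, and let $z$ denote a standard Gaussian vector. Lemma \ref{ext} in the supplementary material extends the components convexly to $\R^d$, so queries outside $\cS$ can be simulated.

For a point $c$ and a symmetric positive definite matrix $S$, we call $(c,S)$ an \emph{$(\epsilon,b)$-rounding} if
\begin{equation}\label{round}
\E\Delta(c+Sz)\le\epsilon,\qquad\|S\|\le\sqrt\epsilon/d,\qquad\|S^{-1}(w_*-c)\|\le b.
\end{equation}
The first condition yields an inequality like (\ref{es}) for the preconditioned subgradients. The last says that the preconditioner does not push $w_*$ far away.

Algorithm \ref{alg} finds a rounding by running SGD on the convex function $(m,B)\mapsto\E\Delta(c+S(m+Bz))$. This shrinks the Gaussian. The main step of the analysis shows that it barely shrinks in the unknown direction of $w_*$.

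\begin{algorithm}[h]
\caption{Rounding with budget $n$ and parameter $\theta$}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialize:} $T=\lfloor\theta^7n\rfloor$, $D=d\theta^{-9}$, $(c,S,\epsilon)=(0,I/d,16)$.
\WHILE{$\epsilon T^2\ge\theta^{-60}d^2$}
\STATE Set $\eta=D^2/(\theta\epsilon T)$ and $\alpha=\eta d/(\theta D)^2$.
\STATE Make $\lceil\theta^{-6}\rceil$ independent runs. Each starts from $m_0=0$, $B_0=I$ and, for $0\le k<T$, draws fresh $z_k,\xi_k$ and sets
$$w_k=c+S(m_k+B_kz_k),\qquad\hat g_k=Sg(w_k;\xi_k),$$
$$m_{k+1}=m_k-\eta\hat g_k,\qquad B_{k+1}=B_k-\alpha\hat g_kz_k^{\mathrm T}.$$
\STATE Accept a run if $\eta^2\sum_{k<T}\|\hat g_k\|^2\le\theta^3D^2$. If some run is rejected, leave the loop.
\STATE Let $(m,B)$ be the average of $(m_k,B_k)$ over all $k<T$ and all runs.
\STATE Set $\Sigma=(1-\theta)^2BB^{\mathrm T}+\theta^2I$.
\STATE Replace $(c,S,\epsilon)$ by $\big(c+(1-\theta)Sm,\ ((S\Sigma S)^{-1}+2d^2I/\epsilon)^{-1/2},\ \epsilon/2\big)$.
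\ENDWHILE
\STATE {\bf Return} $(c,S,\epsilon)$.
\end{algorithmic}
\end{algorithm}

Rounding uses a small fraction of the samples. The rest go to preconditioned SGD with a small parameter $\beta$:
\begin{equation}\label{psgd}
w_0=c,\qquad w_{k+1}=\Pi^M_{\mathcal K}\Big(w_k-\frac{M^{-1}g(w_k;\xi_k)}{\lambda(k+k_0)}\Big),\qquad M=I+\frac{\beta\epsilon}{D^2}S^{-2}.
\end{equation}
Here $\Pi^M_{\mathcal K}$ is the projection in the norm $\|v\|_M=\ip v{Mv}^{1/2}$ onto
$$\mathcal K=\{w:\|w\|\le3,\ \|S^{-1}(w-c)\|\le D\},$$
and $\lambda=(1-\beta)^3$, $L=78D\beta^{-5/2}\epsilon^{-1/2}$, $k_0=L/(\beta\lambda)$. A last projection, specified in the proof, limits the damage if the rounding fails.

\begin{thm}\label{upper}
There is an absolute constant $C$ with the following property. For all $t\ge1$ and $\delta\in(0,1]$, there is an algorithm in $\mathcal A_{stoch}$ that satisfies, for every $N\ge0$ and every problem in $\Fc$,
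$$Y_t\le(1+\delta)\frac N{2\mu^2t}+\Big(\frac{C\ln(et)}\delta\Big)^C\frac{d^2K^2}{\mu^2t^2}.$$
\end{thm}

\begin{thm}\label{lower}
If $R=K/(2\mu)$ and $0\le N\le K^2/2$, then the lower bound in (\ref{chain1}) holds for all $d,t\ge1$.
\end{thm}

\begin{thm}\label{sgdlow}
Let $R=K/(2\mu)$, $d\ge2$ and $t\ge1$. There is a problem with $N=0$ on which every choice of $\eta_0,\dots,\eta_{t-1}\in[0,1/\mu]$ in (\ref{sgd}), with $w_0=0$, gives $\|w_t-w_*\|^2\ge K^2/(5328\mu^2t)$.
\end{thm}

The problem in Theorem \ref{sgdlow} depends on $t$. The next theorem shows that it has to.

\begin{thm}\label{point}
Fix a problem in $\Fc$ and deterministic step sizes $\eta_t\ge0$ with $\mu t\eta_t\to a>1/2$. Then SGD satisfies
$$\limsup_{t\to\infty}\ t\,Y_t\le\frac{a^2}{2a-1}\cdot\frac N{2\mu^2}.$$
\end{thm}

\section{Conclusion}\label{sec:concl}

With convex Lipschitz components and one subgradient per sample, the noise at the optimum determines the asymptotic minimax error exactly. SGD reaches this error on each problem eventually, while a learned preconditioner reaches it uniformly over the class.

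We have not determined the second order term, whose dependence on the dimension lies between $d$ and $d^2$. Also, the exponent of the logarithm in Theorem \ref{upper} is very large and has not been optimized. The theorem is a statement about oracle complexity, and a practical method with the same guarantee remains to be found.

\begin{thebibliography}{99}\small
\bibitem{ABRW} A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{BPR} J. Bolte, E. Pauwels, R. R\'ios-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. \emph{J. Eur. Math. Soc.}, 2024.
\bibitem{BGP} G. Braun, C. Guzm\'an, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inf. Theory}, 2017.
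\bibitem{CLY} D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. \emph{AISTATS}, 2024.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.
\bibitem{DR} J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 2021.
\bibitem{Gower} R. Gower et al. SGD: General analysis and improved rates. \emph{ICML}, 2019.
\bibitem{Gupta} A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735.
\bibitem{HL} J. Hodges, E. Lehmann. Some problems in minimax point estimation. \emph{Ann. Math. Statist.}, 1950.
\bibitem{JP} L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
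\bibitem{KV} A. Kalai, S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 2006.
\bibitem{LG} T. Lattimore, A. Gy\"orgy. A second-order method for stochastic bandit convex optimisation. \emph{COLT}, 2023.
\bibitem{LOS} C. Lemar\'echal, F. Oustry, C. Sagastiz\'abal. The $\mathcal U$-Lagrangian of a convex function. \emph{Trans. AMS}, 2000.
\bibitem{MOSZ} A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
\bibitem{MB} E. Moulines, F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.
\bibitem{NY} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ng18} L. M. Nguyen et al. SGD and Hogwild! Convergence without the bounded gradients assumption. \emph{ICML}, 2018.
\bibitem{NNvD} P. H. Nguyen, L. M. Nguyen, M. van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. \emph{NeurIPS}, 2019. arXiv:1810.04723.
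\bibitem{RSS} A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.
\bibitem{RSD} P. Richt\'arik, A. Sadiev, Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. Preprint, 2024.
\bibitem{Sak} S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.
\bibitem{TL} M. Titsias, M. L\'azaro-Gredilla. Doubly stochastic variational Bayes for non-conjugate inference. \emph{ICML}, 2014.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

The substitution $w=(K/\mu)w'$, $f=(K^2/\mu)f'$ reduces everything to $\mu=K=1$. We use these units unless stated otherwise. Put
$$G(w)=\E g(w;\xi),\qquad h(w;\xi)=g(w;\xi)-\zeta(\xi).$$
Then $G(w)$ is a subgradient of $F$. On $\cS$, strong convexity gives $\ip{G(w)}{w-w_*}\ge\|w-w_*\|^2$. Hence $\|w-w_*\|\le1$ on $\cS$, and $R\le1$. Also $\|\zeta\|\le1$, because $w_*$ is interior. The letter $C$ denotes absolute constants that may change from line to line.

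\section{Proof of Theorem \ref{upper}}

\subsection{Extension and Self-Bounding}

\begin{lem}\label{ext}
The components extend to convex functions on $\R^d$ with subgradients $\|g(w;\xi)\|\le12$, each computable from one oracle call. The extension satisfies:
\begin{itemize}
\item[(i)] $\ip{G(w)}{w-w_*}\ge\|w-w_*\|^2$ whenever $\|w\|\le3$;
\item[(ii)] if $\Delta(w)\le16$, then $\|w\|\le3$ and $\|w-w_*\|^2\le2\Delta(w)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\chi(\rho)=3\rho+1/\rho-4$ for $\rho\ge1$, and $\chi(\rho)=0$ otherwise. We claim that
$$u_a(w)=\ip a{\Pi w}+R\chi(\|w\|/R)$$
is convex whenever $\|a\|\le1$. By scaling, take $R=1$. Inside the ball, $u_a$ is linear. Across the sphere, its radial derivative jumps from at most $1$ to $2$, and its tangential derivatives are continuous. At $\|w\|=\rho>1$, consider a direction whose radial and tangential parts have lengths $p$ and $q$. The second derivative in this direction is at least
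$$\frac{2p^2}{\rho^3}+\frac{(3-\rho^{-2})q^2}\rho-\frac{2pq+q^2}{\rho^2}\ \ge\ \Big(\frac p{\rho^{3/2}}-\frac q{\rho^{1/2}}\Big)^2.$$
This proves the claim. It follows that
$$f(\Pi w;\xi)+R\chi(\|w\|/R)=\max_{v\in\cS}\{f(v;\xi)-\ip{g(v;\xi)}v+u_{g(v;\xi)}(w)\}$$
is a convex extension of $f(\cdot;\xi)$. With $a=g(\Pi w;\xi)$, a subgradient is $a$ for $w\in\cS$ and $\nabla u_a(w)$ otherwise. Its norm is at most $4$. The mean of these extensions is convex and has a local minimum at $w_*$, hence a global one.

We now add $8(\|w\|-R)_+$ to every component. For $R<\|w\|\le3$,
$$\ip{G(w)}{w-w_*}\ge\frac{8\ip w{w-w_*}}{\|w\|}\ge\frac{4\|w-w_*\|^2}{\|w\|},$$
which gives (i). For (ii), use $\Delta(w)\ge8(\|w\|-R)_+$, and integrate (i) along the segment from $w_*$ to $w$.
\end{proof}

The rest of this section works with the extension.

\begin{lem}\label{self}
Suppose $\E\Delta(c+Sz)\le\epsilon$. Let $\beta\in(0,1]$ and $u=w_*+\beta(c-w_*)$. Then for every $w$,
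$$\E\|Sh(w;\xi)\|\le\frac3\beta\big(\ip{G(w)}{w-u}+2\beta\epsilon\big).$$
\end{lem}

\begin{proof}
The function $\phi(v)=f(v;\xi)-f(w_*;\xi)-\ip{\zeta(\xi)}{v-w_*}$ is convex and nonnegative. Its mean is $\Delta(v)$, and $h=h(w;\xi)$ is a subgradient of it at $w$. Therefore
$$\beta\ip h{Sz}\le\ip h{w-u}+\phi(u+\beta Sz),\qquad0\le\ip h{w-u}+\phi(u).$$
Together these give
$$\beta\ip{Sh}z_+\le\ip h{w-u}+\phi(u)+\phi(u+\beta Sz).$$
Take expectations over independent $z$ and $\xi$. The left side becomes $\beta\E\|Sh\|/\sqrt{2\pi}$. On the right, convexity gives $\Delta(u)\le\E\Delta(u+\beta Sz)\le\beta\epsilon$.
\end{proof}

\subsection{Rounding}

Assume $0<n\le t$ and $\theta\le1/(C_0\ln(et))$, where $C_0$ is a sufficiently large absolute constant. The constants $C$ in this subsection do not depend on $C_0$. We call one pass through the loop of Algorithm \ref{alg} an epoch.

\begin{lem}\label{epoch}
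Suppose an epoch starts from an $(\epsilon,b)$-rounding with $b\le D$. Outside an event of probability $C\theta$, both of the following hold.
\begin{itemize}
\item[(a)] If $\epsilon\ge\theta^{-30}\sigma^2/T$, then all runs are accepted.
\item[(b)] If all runs are accepted, then the new pair is an $(\epsilon/2,b+C\theta D)$-rounding.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: a stopped run.} Consider one run. Let $\iota_k$ be the indicator of $\eta^2\sum_{i<k}\|\hat g_i\|^2\le\theta^3D^2$. It is determined before $z_k,\xi_k$ are drawn. For the analysis, multiply both updates by $\iota_k$. This changes neither the event of acceptance nor the iterates on that event.

By (\ref{round}) and the loop condition,
$$\eta^2\|\hat g_k\|^2\le144\eta^2\epsilon/d^2=144\theta^{-20}D^2/(\epsilon T^2)\le\theta^3D^2.$$
Hence $\eta^2\sum_k\iota_k\|\hat g_k\|^2\le2\theta^3D^2$ always.

Let $Z_k$ be one of $1$, $\|z_k\|^2/d$, or $\ip{z_k}\nu^2$ for a fixed unit vector $\nu$. Jensen's inequality and the Gaussian tail give
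\begin{equation}\label{tail}
\E(Z_k-1/\theta)_+\le3e^{-1/(4\theta)}\le T^{-2}\le\epsilon.
\end{equation}
Writing $Z_k\le1/\theta+(Z_k-1/\theta)_+$, we obtain
\begin{equation}\label{second}
\eta^2\sum_{k<T}\E[\iota_k\|\hat g_k\|^2Z_k]\le3\theta^2D^2.
\end{equation}

For a deterministic point $v$, put $\hat v=S^{-1}(v-c)$ and
$$\Phi_k=\|m_k-\hat v\|^2+(\eta/\alpha)\|B_k\|_F^2.$$
Then $\Phi_0=\|\hat v\|^2+\theta^2D^2$ and
$$\Phi_{k+1}-\Phi_k=-2\eta\iota_k\ip{g(w_k;\xi_k)}{w_k-v}+\iota_k\|\hat g_k\|^2(\eta^2+\eta\alpha\|z_k\|^2).$$
Since $\alpha d\le\eta$, inequality (\ref{second}) gives, for all $j\le T$,
\begin{equation}\label{regret}
\E\Phi_j+2\eta\sum_{k<j}\E[\iota_k\ip{G(w_k)}{w_k-v}]\le\|\hat v\|^2+7\theta^2D^2.
\end{equation}

\emph{Step 2: proof of (a).} We have $\|Sh\|\le13\sqrt\epsilon/d$. Lemma \ref{self} with $\beta=1$ therefore gives
$$\E\|Sg(w;\xi)\|^2\le\frac{2\epsilon\sigma^2}{d^2}+\frac{78\sqrt\epsilon}d\big(\ip{G(w)}{w-c}+2\epsilon\big).$$
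Sum along the run, and use (\ref{regret}) with $v=c$ and the identity $\eta T\epsilon=D^2/\theta$. The result is
$$\eta^2\sum_{k<T}\E[\iota_k\|\hat g_k\|^2]\le C\theta^{-20}D^2\Big(\frac{\sigma^2}{\epsilon T}+\frac d{\sqrt\epsilon\,T}\Big).$$
Under the hypothesis of (a), this is at most $C\theta^{10}D^2$. On rejection, $\eta^2\sum_k\iota_k\|\hat g_k\|^2>\theta^3D^2$. So a run is rejected with probability at most $C\theta^7$, and a union bound over the runs proves (a).

\emph{Step 3: a deterministic reference point.} We turn to (b). If a run is accepted with probability below $1-\theta$, then all runs are accepted with probability at most $\theta$, and there is nothing to prove. Assume otherwise, and let $\E'$ denote expectation conditional on acceptance.

Let $(\bar m,\bar B)$ be the average of the iterates of one run. The function
$$\mathcal G(m,B)=\E_z\Delta(c+S(m+Bz))$$
is convex and nonnegative. Apply (\ref{regret}) with $v=w_*$, and use $\ip{G(w)}{w-w_*}\ge\Delta(w)$ and Jensen's inequality. This gives
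\begin{equation}\label{avg}
\E'\mathcal G(\bar m,\bar B)\le2\theta\epsilon,\qquad\E'\|\bar m-\hat w_*\|^2\le(b+C\theta D)^2.
\end{equation}
Define the deterministic vectors
$$m^\circ=\E'\bar m,\qquad v^\circ=c+(1-\theta)Sm^\circ,\qquad x=S^{-1}(w_*-v^\circ).$$
By (\ref{avg}), $\|m^\circ\|\le3D$ and $\|x\|\le b+C\theta D\le2D$. By convexity, $\Delta(v^\circ)\le\theta\Delta(c)+2\theta\epsilon\le3\theta\epsilon$.

For $v\in\{w_*,v^\circ\}$ and all $w$, we have $\ip{G(w)}{w-v}\ge-\Delta(v)\ge-3\theta\epsilon$. The absolute value of this inner product thus exceeds it by at most $6\theta\epsilon$. By (\ref{regret}),
$$\eta\sum_{k<T}\E[\iota_k|\ip{G(w_k)}{w_k-v}|]\le CD^2.$$
The two inner products differ by $\ip{SG(w_k)}x$, so
\begin{equation}\label{flat}
\eta\sum_{k<T}\E[\iota_k|\ip{SG(w_k)}x|]\le CD^2.
\end{equation}
Also $|\ip{SG(w)}x|\le12\|w_*-v^\circ\|\le C$ for all $w$, by Lemma \ref{ext}.

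\emph{Step 4: the matrices $B_k$ almost fix $x$.} We show that
\begin{equation}\label{fix}
\E\|(B_j-I)x\|^2\le C\theta^6D^2\qquad(j\le T).
\end{equation}
Assume $x\ne0$ and put $y_k=(B_k-I)x$. Then $y_0=0$ and
\begin{equation}\label{col}
\|y_{k+1}\|^2-\|y_k\|^2=\iota_k\Big(-2\alpha\ip{z_k}x\ip{\hat g_k}{B_kx}+2\alpha\ip{z_k}x\ip{\hat g_k}x+\alpha^2\ip{z_k}x^2\|\hat g_k\|^2\Big).
\end{equation}

The first term has nonpositive mean. To see this, condition on the past and let $z_k'$ be the reflection of $z_k$ in the hyperplane $x^\perp$. It has the same law as $z_k$. The corresponding query $w_k'$ satisfies $w_k-w_k'=2\ip{z_k}xSB_kx/\|x\|^2$. By monotonicity of $G$,
$$\E[\ip{z_k}x\ip{\hat g_k}{B_kx}]=\frac{\|x\|^2}4\,\E\ip{G(w_k)-G(w_k')}{w_k-w_k'}\ge0.$$

In the second term, averaging over $\xi_k$ replaces $\hat g_k$ by $SG(w_k)$. With $Z_k=\ip{z_k}x^2/\|x\|^2$ we have $|\ip{z_k}x|\le2D(1/\theta+(Z_k-1/\theta)_+)$. By (\ref{flat}) and (\ref{tail}), the expected sum of the second terms is at most
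$$C\alpha D\Big(\frac{D^2}{\eta\theta}+T\epsilon\Big)\le\frac{CdD}{\theta^3}=C\theta^6D^2.$$

By (\ref{second}), the expected sum of the third terms is at most $12(\alpha/\eta)^2\theta^2D^4=12\theta^{16}D^2$. Summing (\ref{col}) proves (\ref{fix}). It follows that $\E'\|(\bar B-I)x\|^2\le C\theta^6D^2$.

\emph{Step 5: the new pair.} Condition on all runs being accepted. They remain independent and identically distributed. Since there are at least $\theta^{-6}$ of them, (\ref{avg}) gives $\E'\|m-m^\circ\|^2\le C\theta^6D^2$. Hence
$$r=(I-B)x-(1-\theta)(m-m^\circ)$$
satisfies $\E'\|r\|^2\le C\theta^6D^2$. Also $\E'\mathcal G(m,B)\le2\theta\epsilon$. By Markov's inequality, outside an event of probability $C\theta$,
$$\|r\|\le\theta^2D,\qquad\mathcal G(m,B)\le\epsilon/4.$$

We check (\ref{round}) for the new pair $(c^+,S^+)$. For independent standard Gaussians $z,z'$, the vector
$$(1-\theta)\big(c+S(m+Bz)\big)+\theta(c+Sz')$$
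has mean $c^+$ and covariance $S\Sigma S$. The mean of $\Delta$ at this vector is at most $\epsilon/4+\theta\epsilon\le\epsilon/2$. We have $(S^+)^2\preceq S\Sigma S$, and reducing a Gaussian covariance cannot increase the mean of a convex function. This gives the first condition. The second follows from $(S^+)^{-2}\succeq2d^2I/\epsilon$.

For the third, write $\Sigma=UU^{\mathrm T}$ with the $d\times2d$ matrix $U=[(1-\theta)B,\ \theta I]$. Then
$$S^{-1}(w_*-c^+)=Bx+r=Uq,\qquad q=\big(x/(1-\theta),\ r/\theta\big).$$
We have $\|\Sigma^{-1/2}U\|\le1$ and $\|q\|\le b+C\theta D$. Lemma \ref{ext}(ii) gives $\|w_*-c^+\|^2\le\epsilon$. Therefore
$$\|(S^+)^{-1}(w_*-c^+)\|^2\le\|q\|^2+2d^2\le(b+C\theta D)^2.\qedhere$$
\end{proof}

\begin{lem}\label{rounding}
Algorithm \ref{alg} makes at most $n$ calls. With probability at least $1-C_0\theta\ln(et)$, it returns an $(\epsilon,D)$-rounding with
$$\epsilon\le\min\{16,\ \theta^{-75}(\sigma^2/n+d^2/n^2)\}.$$
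\end{lem}

\begin{proof}
The initial pair is a $(16,d)$-rounding, since $\|w_*\|\le1$ and $\E\Delta(z/d)\le1+12$. If $T=0$, then $n<\theta^{-7}$, and this pair satisfies the claim.

Otherwise $T\ge\theta^7n/2$. There are at most $C\ln(et)$ epochs, so the number of calls is at most $C\theta n\ln(et)\le n$. Apply Lemma \ref{epoch} to each epoch in turn. The parameter $b$ stays below $d+C\theta D\ln(et)\le D$, and the failure probabilities add up to at most $C_0\theta\ln(et)$. If no failure occurs, the loop ends with
$$\epsilon<\max\{\theta^{-30}\sigma^2/T,\ \theta^{-60}d^2/T^2\},$$
which gives the stated bound.
\end{proof}

\subsection{Preconditioned SGD}

\begin{lem}\label{final}
Let $(c,S)$ be an $(\epsilon,D)$-rounding with $\epsilon\le16$ and $D\ge1$, and let $0<\beta\le1/2$. After $n$ steps, iteration (\ref{psgd}) satisfies
$$\E\|w_n-w_*\|^2\le(1+C\beta)\frac{\sigma^2}n+C\beta\epsilon+\frac{CD^2}{\beta^7n^2}.$$
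\end{lem}

\begin{proof}
Put $u=w_*+\beta(c-w_*)$ and $\mathcal E(w)=\ip{G(w)}{w-u}+2\beta\epsilon$. By Lemma \ref{ext}(ii), the points $c,w_*,u$ lie in $\mathcal K$, and $\|u-w_*\|^2\le2\beta^2\epsilon$.

Let $w\in\mathcal K$. We have $w-u=(1-\beta)(w-w_*)+\beta(w-c)$ and $\ip{G(w)}{w-c}\ge-\epsilon$. So Lemma \ref{ext}(i) gives
$$\mathcal E(w)\ge(1-\beta)\|w-w_*\|^2+\beta\epsilon>0.$$
Young's inequality and $\|S^{-1}(w-u)\|\le2D$ give $\|w-u\|_M^2\le\|w-w_*\|^2/(1-\beta)+6\beta\epsilon$. Hence
\begin{equation}\label{sc}
\mathcal E(w)\ge(1-\beta)^2\|w-u\|_M^2-5\beta\epsilon.
\end{equation}

Next, $\|h\|_{M^{-1}}\le\|h\|\le13$ and $\|h\|_{M^{-1}}\le D\|Sh\|/\sqrt{\beta\epsilon}$. Multiplying these bounds and applying Lemma \ref{self} gives the expected smoothness inequality
\begin{equation}\label{es2}
\E\|g(w;\xi)\|_{M^{-1}}^2\le(1+\beta)\sigma^2+\frac2\beta\E\|h\|^2_{M^{-1}}\le(1+\beta)\sigma^2+L\,\mathcal E(w).
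\end{equation}

Let $X_k=\E\|w_k-u\|_M^2$, $j=k+k_0$ and $\eta_k=1/(\lambda j)$. Note that $k_0\ge2$ and $\eta_kL\le\beta$. The projection is nonexpansive, so (\ref{es2}) and (\ref{sc}) give
\begin{align*}
X_{k+1}&\le X_k-2\eta_k(1-\beta)\E\mathcal E(w_k)+4\eta_k\beta\epsilon+(1+\beta)\eta_k^2\sigma^2\\
&\le(1-2/j)X_k+14\eta_k\beta\epsilon+(1+\beta)\eta_k^2\sigma^2.
\end{align*}
Multiply by $j(j-1)$ and sum over $k<n$. The terms in $X_k$ telescope, leaving
$$X_n\le\frac{k_0^2X_0}{n^2}+\frac{14\beta\epsilon}\lambda+\frac{(1+\beta)\sigma^2}{\lambda^2n}.$$
Since $X_0\le3\epsilon$, we have $k_0^2X_0\le CD^2\beta^{-7}$. To finish, use $\|w_n-w_*\|^2\le\|w_n-u\|_M^2/(1-\beta)+2\beta\epsilon$.
\end{proof}

\subsection{Completing the Proof}

Let $\Lambda=C_1\ln(et)/\delta$ with $C_1$ a large absolute constant, and let $Q=\sigma^2/t+d^2/t^2$. The algorithm has two parts, and neither uses $\sigma$.

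\emph{A confidence ball.} Run Algorithm \ref{alg} independently $\ell=\lceil\Lambda\rceil$ times, each with budget $t/\Lambda^2$ and $\theta=1/\Lambda$. By Lemmas \ref{rounding} and \ref{ext}, each output satisfies
$$\|c-w_*\|^2\le2\epsilon\le2\Lambda^{79}Q$$
with probability at least $0.9$. By Hoeffding's inequality, at least $4\ell/5$ outputs do so, except with probability $t^{-2}$.

Let $\rho$ be the $\lceil4\ell/5\rceil$-th smallest of the values $\sqrt{2\epsilon}$. On the event above, $\rho^2\le2\Lambda^{79}Q$, and at least $3\ell/5$ centers lie within $\rho$ of $w_*$. Choose a center that has more than half of the centers within distance $2\rho$, or any center if there is none. Let $\mathcal B$ be the ball of radius $3\rho$ about it. On the same event such a center exists and $w_*\in\mathcal B$, because two majorities intersect.

\emph{The main run.} Independently, run Algorithm \ref{alg} with budget $t/\Lambda^2$ and $\theta=\Lambda^{-80}$. Then run (\ref{psgd}) for $\lceil(1-3/\Lambda)t\rceil$ steps with $\beta=\theta^{76}$. Project the result onto $\mathcal B$ and then onto $\cS$. In total at most $t$ calls are made.

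There are three cases.
\begin{itemize}
\item If the confidence ball and the main rounding both succeed, the projections do not increase the error. We have $\beta\epsilon\le\theta\Lambda^4Q\le Q/\Lambda$. By Lemma \ref{final}, this case contributes at most $\sigma^2/t+CQ/\Lambda+\Lambda^Cd^2/t^2$.
\item The main rounding fails with probability at most $(C_0/C_1)\delta\Lambda^{-79}$. If the confidence ball succeeds, the squared error is still at most $36\rho^2$. This case contributes at most $72(C_0/C_1)\delta Q$.
\item Failure of the confidence ball contributes at most $t^{-2}$.
\end{itemize}
For large $C_1$, the sum is at most $(1+\delta)\sigma^2/t+\Lambda^Cd^2/t^2$. Restoring the units proves the theorem. \qed

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
Here $R=1/2$ and $\sigma\le1/2$. Superscripts denote coordinates.

For the first bound, take $f(w;\xi)=\frac12\|w\|^2-\xi w^{(1)}$, where $\xi=\sigma$ with probability $p\in(0,1)$ and $\xi=-\sigma$ otherwise. This problem is in the class, and $w_*^{(1)}=\sigma(2p-1)$. The minimax mean squared error for estimating $p\in(0,1)$ from $t$ Bernoulli samples is $1/(4(1+\sqrt t)^2)$ \cite{HL}. Multiplying by $4\sigma^2$ gives the bound.

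For the second bound, let $k=\min\{d,t\}$, $p=k/(4t)$ and $r=p/(4\sqrt k)$. Let $H(w)=\frac12\|w\|^2$ for $\|w\|\le r$, and $H(w)=r\|w\|-r^2/2$ otherwise. For uniformly random signs $s_1,\dots,s_k$ and $\xi\sim\mathrm{Bernoulli}(p)$, set
$$f(w;\xi)=\tfrac12(\|w\|^2-r^2)_++\xi\Big(\frac{H(w)}p+\frac14\max_{i\le k}s_iw^{(i)}\Big).$$
On $\cS$, the subgradients of this function have norm at most $1/2+r/p+1/4\le1$. Its mean
$$F(w)=\tfrac12\|w\|^2+r(\|w\|-r)_++\tfrac p4\max_{i\le k}s_iw^{(i)}$$
is $1$-strongly convex. The point $w_*=-\frac p{4k}(s_1,\dots,s_k,0,\dots,0)$ has norm $r$ and minimizes both components. So we may take $\zeta=0$.

When $\xi=1$, the oracle inspects the signs in order of decreasing $|w^{(i)}|$, breaking ties by index. It stops at the first $i$ with $s_iw^{(i)}\ge0$, which attains the maximum. If there is no such $i$, it has inspected every sign, and it takes the first maximizer. In either case the answer depends only on the inspected signs.

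Each newly inspected sign stops the scan with probability at least $1/2$. Hence at most $2pt=k/2$ signs are inspected in expectation over all $t$ calls. Given the inspected signs and the transcript, the other signs are uniform. Each of them contributes at least $(p/(4k))^2=1/(256t^2)$ to the mean squared error, for a total of at least $k/(512t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sgdlow}]
Use units $\mu=1$, $K=6$, $R=3$. Let $\epsilon=1/(2\sqrt t)$ and $w_*=(0,-\epsilon,0,\dots,0)$. Write $y,v$ for the first two coordinates of $w-w_*$, and take the single component
$$F(w)=\tfrac12\|w-w_*\|^2+|y|+(|y|-\epsilon v)_+.$$
It is $1$-strongly convex and $6$-Lipschitz on $\cS$, and it is minimized at $w_*$. So $N=0$.

Let $\iota$ be the indicator of $|y|>\epsilon v$, and set $\mathrm{sign}(0)=1$. With the corresponding subgradient, a step of size $\eta\in[0,1]$ gives
$$y^+=(1-\eta)y-\eta(1+\iota)\,\mathrm{sign}(y),\qquad v^+=(1-\eta)v+\eta\epsilon\iota.$$
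The pair $(y,v)$ starts at $(0,\epsilon)$ and stays in $[-2,2]\times[0,\epsilon]$. The other coordinates stay zero, and the projection is never active.

Let $\Psi=|y|+3v/\epsilon$. If $\iota=1$, then $|y^+|\ge(1-\eta)|y|-2\eta$. If $\iota=0$, then $|y|\le\epsilon^2$, and so
$$|y^+|\ge\eta-(1-\eta)|y|\ge(1-\eta)|y|+\eta-2\epsilon^2.$$
In both cases $\Psi^+\ge(1-\eta)\Psi+\eta-2\epsilon^2$. Since $\Psi_0=3$, induction gives $\Psi_k\ge1-2k\epsilon^2\ge1/2$ for $k\le t$. In particular, $w_*$ is never queried, so the oracle may return $0$ there. By Cauchy--Schwarz,
$$\|w_t-w_*\|^2\ge\frac{1/4}{1+9/\epsilon^2}\ge\frac1{148t}=\frac{K^2}{5328t}.\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{point}}

In this section we use the original components on $\cS$, and implied constants may depend on the problem and the step sizes. Let $x_k=w_k-w_*$, $\mathcal D=\partial F(w_*)$ and
$$V=\{v:\ \lambda v\in\mathcal D\text{ and }-\lambda v\in\mathcal D\text{ for some }\lambda>0\}.$$
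Then $V$ is a subspace, and $\mathcal D_0=\mathcal D\cap V$ is a neighborhood of $0$ in $V$. Let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. The support function $s(x)=\max_{p\in\mathcal D_0}\ip px$ is at least a positive multiple of $\|Px\|$.

Strong convexity gives $\ip{G(w_k)}{x_k}\ge\|x_k\|^2+s(x_k)$. Hence
\begin{equation}\label{basic}
Y_{k+1}\le(1-2\eta_k)Y_k-2\eta_k\E s(x_k)+\eta_k^2\E\|g_k\|^2,
\end{equation}
where $g_k=g(w_k;\xi_k)$. Since $a>1/2$, induction gives $Y_k=O(1/k)$.

\emph{Step 1: a window.} Fix $\beta\in(0,1)$ and consider the indices $\lceil\beta t\rceil\le k<t$. From now on, implied constants may also depend on $\beta$. Let $J$ be an independent random index in this window, with probabilities proportional to $\eta_k$. The sum of these step sizes tends to $a\ln(1/\beta)$. Summing (\ref{basic}) over the window gives
$$\E\|Px_J\|=O(1/t).$$
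Since $w_*$ is interior, the projection is active at a given step with probability $O(1/t)$. It then moves the point by at most $\eta_k$. Summing the updates of $\E x_k$ therefore gives $\E G(w_J)\to0$.

\emph{Step 2: the noise on $V^\perp$.} Let $h_k=g_k-\zeta(\xi_k)$, and let $E$ be any event, possibly depending on $t$. The vector $q=\zeta(\xi_J)+h_J1_E$ satisfies
$$f(v;\xi_J)\ge f(w_*;\xi_J)+\ip q{v-w_*}-2\|x_J\|\qquad(v\in\cS).$$
Taking expectations shows that every limit point of $\E[h_J1_E]$ lies in $\mathcal D$. The same holds for the complement of $E$, and the two expectations add up to $\E G(w_J)\to0$. So every limit point lies in $V$.

Choosing $E=\{\ip\nu{h_J}>0\}$ for $\nu\in V^\perp$ gives $\E\ip\nu{h_J}_+\to0$. Thus $\E\|P^\perp h_J\|\to0$, and $P^\perp G(w_J)\to0$ in probability. Since $G$ is bounded and $\partial F$ has a closed graph, $\E\dist(G(w_J),\mathcal D_0)\to0$.

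\emph{Step 3: removing the noise on $V$.} Fix a large $\kappa$ and let $\tau=\kappa/t$, so that $\eta_k\le\tau/2$ in the window for large $t$. Let $H(x)=\|Px\|^2$ if $\|Px\|\le\tau$, and $H(x)=2\tau\|Px\|-\tau^2$ otherwise. This function is convex and $2\tau$-Lipschitz, and $0\le H(x)\le\|x\|^2$. Its gradient is $2Px$ times a factor in $[0,1]$. Consequently,
\begin{align*}
\ip{G(w_k)}{\nabla H(x_k)}&\le2s(x_k)+2\tau\dist(G(w_k),\mathcal D_0),\\
H(x_k-\eta_kg_k)&\ge H(x_k)-\eta_k\ip{g_k}{\nabla H(x_k)}+\eta_k^2\|Pg_k\|^2\,1_{\{\|Px_k\|\le\tau/2\}}.
\end{align*}
The projection changes $\E H$ by $O(\tau/t^2)$. Also $\|P^\perp g_k\|^2\le\|\zeta(\xi_k)\|^2+2\|P^\perp h_k\|$.

Put $\varphi_k=Y_k-\E H(x_k)\in[0,Y_k]$ and combine these bounds with (\ref{basic}). The terms in $s(x_k)$ cancel, leaving
$$\varphi_{k+1}\le(1-2\eta_k)\varphi_k+\eta_k^2(\sigma^2+e_k),$$
where
$$e_k=2\E\|P^\perp h_k\|+\Pr(\|Px_k\|>\tau/2)+\frac{2\tau}{\eta_k}\E\dist(G(w_k),\mathcal D_0)+O(\kappa/t).$$
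Steps 1 and 2 give $\limsup_t\E e_J\le c_\beta/\kappa$, with $c_\beta$ independent of $\kappa$.

Uniformly in the window, $\prod_{j=k}^{t-1}(1-2\eta_j)=(1+o(1))(k/t)^{2a}$. Moreover, $Y_t-\varphi_t\le2\tau\sqrt{Y_t}=o(1/t)$. Unrolling the recurrence gives
$$\limsup_t\ tY_t\le\beta^{2a-1}\sup_kkY_k+a^2\sigma^2\int_\beta^1u^{2a-2}\,du+\frac{c_\beta'}\kappa,$$
with $c_\beta'$ independent of $\kappa$. Let $\kappa\to\infty$ and then $\beta\to0$. \qed

\section{Related Work}

Several ingredients above have precedents.

\vspace{2mm}\noindent
{\bf On the upper bound:} Splitting a component into its linear part at $w_*$ and a nonnegative remainder is central to the analysis of empirical risk minimization in \cite{CLY}. Rounding again at each of a decreasing sequence of levels is familiar from simulated annealing \cite{KV}. The update of $(m,B)$ is the reparametrized stochastic gradient of Gaussian variational inference \cite{TL}, without the entropy term. Gaussians that contract while keeping the minimizer in range also appear in bandit convex optimization \cite{LG}. The majority selection of a center goes back to \cite{NY}. To our knowledge, the new steps are the control of the rounding in Lemma \ref{epoch} and its use, through Lemma \ref{self}, to obtain (\ref{es2}) from single queries.

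\vspace{2mm}\noindent
{\bf On the lower bounds:} The first bound in Theorem \ref{lower} is the classical reduction to coin tossing. The second adapts the hard function of \cite{NY} and the sign-revealing argument of \cite{BGP} to a rarely sampled component.

\vspace{2mm}\noindent
{\bf On the pointwise rate:} The subspace $V$ is a variant of the $\mathcal{VU}$-decomposition of \cite{LOS}. Step 2 is a form of Olech's lemma on extreme points of set-valued integrals. The averaging in Step 1 is related to the oscillation compensation studied in \cite{BPR}.

\end{document}
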